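\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,dsfont,natbib,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\DQ}{\mathrm{DQ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wD}{\widehat{D}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
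\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax rates for estimating and optimizing diversification quotients in log-concave models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diversification quotient (DQ) is used to choose portfolios, but the limit theory of its empirical estimator concerns one portfolio fixed in advance. We determine how accurately the DQs of all portfolios of $n$ assets can be estimated simultaneously from $N$ i.i.d.~observations. For DQ based on Expected Shortfall we assume log-concave losses. For DQ based on Value at Risk (VaR) at a level $\alpha<1/\e$, log-concave losses may also be divided by a positive, jointly log-concave common shock; this covers the multivariate Cauchy law and t-laws with at least one degree of freedom. In both models, up to constants depending only on $\alpha$, the minimax error is $n^{1/4}/\sqrt N$ for $2\le n\le N^{2/3}$ and $\min\{1,(\log(\e n/N^{2/3})/N)^{1/3}\}$ for larger $n$. The plain empirical estimator attains it, with no condition on leverage, sparsity or correlations. In these models DQ can therefore serve as an objective or a constraint whenever $\log n=o(N)$. The same rate is minimax for the excess DQ of a selected portfolio over the least favorable feasible set, and over the long-only simplex once $n$ exceeds a constant multiple of $N^{2/3}$. The level $1/\e$ is sharp: for VaR with $1/\e\le\alpha<1/2$, every method needs a sample size of order at least $n$.
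\end{abstract}

\section{Introduction}

An index of diversification is useful to an investor if it can guide the choice of a portfolio. The diversification quotient (DQ) of \citet{HLW25} was designed with this use in mind. It records how far the level of a risk measure can be tightened when separately capitalized positions are pooled. Its versions based on Value at Risk (VaR), Expected Shortfall (ES) and expectiles have been analyzed in detail, and portfolios minimizing their empirical values have been computed from market data \citep{HLW23,HLW25,HLWW24}.

The statistical theory of DQ was begun by \citet{HLZ25}. They prove consistency and asymptotic normality of the empirical estimator for a given portfolio of a given number of assets, and they propose portfolio optimization under a DQ constraint as a next step. Their results do not apply to a portfolio chosen from the data, since an optimizer favors portfolios whose DQ happens to be underestimated. What matters then is the largest estimation error over all portfolios, and its growth with the number $n$ of assets relative to the sample size $N$.

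Existing theory suggests that this growth is fast. DQ based on VaR is a multiple of the probability of a half-space. The Vapnik--Chervonenkis bound for half-spaces is of order $\sqrt{n/N}$, and general guarantees for sampled chance constraints likewise need $N$ to grow linearly in $n$ \citep{LA08}. Unconstrained minimization of the empirical ES breaks down at a finite ratio $n/N$ \citep{CKM07}. A standard remedy in variance minimization is to impose a bound on gross exposure \citep{FZY12}.

We show that, in two large nonparametric models, DQ needs no such remedy. For ES the model consists of all log-concave laws. For VaR at a level $\alpha<1/\e$ it consists of all laws of $\bY/T$, where $(\bY,T)$ is log-concave and $T>0$, so that heavy tails and common shocks are allowed. Put
\begin{equation}\label{eq:psi}
\psi(n,N)=
\begin{cases}
\dfrac{n^{1/4}}{\sqrt N}, & n\le N^{2/3},\\[2ex]
\left(\dfrac{\log(\e n/N^{2/3})}{N}\right)^{1/3}, & n> N^{2/3}.
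\end{cases}
\end{equation}
With i.i.d.~data, the error of the empirical DQ is of order at most $\psi(n,N)$ simultaneously for all weights in $\R^n$, with a constant depending only on $\alpha$ (Theorem~\ref{thm:upper}). This gives finite-sample guarantees for DQ-minimizing and DQ-constrained portfolios (Proposition~\ref{prop:select}). For every $n\ge2$ and every $N$, no estimator improves on the order $\min\{1,\psi(n,N)\}$, and there is a feasible set over which no rule selects a portfolio more accurately (Theorem~\ref{thm:lower}). The restriction on the VaR level cannot be relaxed: at $\alpha=1/\e$ the sample size needed for a small fixed error jumps from order $\log n$ to at least order $n$ (Theorem~\ref{thm:level}).

Several ingredients come from other fields. We approximate a portfolio by sampling its positions, which is Maurey's method \citep{P81}. It underlies the margin bounds of \citet{SFBL98}, and our use of it on a small neighborhood follows an idea found in \citet{B19}. The estimates of Lemma~\ref{lem:slab} are variants of known bounds for half-spaces under log-concave laws \citep{LV07,BL13}. A cubic relation between accuracy and sample size is known for random hyperplane tessellations; see \citet{PV14} for that problem and \citet{OR15}, \citet{DM21} and \citet{DMS22} for the exponent. Those papers are the closest technical precedents. Our problem involves estimated thresholds, arbitrary dependence between assets and, for ES, unbounded functions with large Lipschitz constants. We obtain bounds without extra logarithms for all $n$ and $N$, and our lower bounds hold for arbitrary procedures.

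Section~\ref{sec:2} fixes the notation and the two models. Section~\ref{sec:3} states the uniform bound, Section~\ref{sec:4} applies it to portfolio selection, and Section~\ref{sec:5} gives the lower bounds. Dependent data are considered in Section~\ref{sec:6}, and Section~\ref{sec:7} concludes. The proofs are in Appendix~\ref{app}.

\section{Definitions and preliminary results}\label{sec:2}

Let $\bX=(X_1,\dots,X_n)$ be the vector of asset losses. Weights $\bw\in\R^n$ give the positions $\bw\odot\bX=(w_1X_1,\dots,w_nX_n)$ and the total loss $\bw^\top\bX$. The long-only simplex is denoted by $\Delta_n$, and $[n]=\{1,\dots,n\}$. We write $|\cdot|_1$ and $|\cdot|$ for the $\ell_1$ and Euclidean norms of a vector, and $\|S\|_2=(\E[S^2])^{1/2}$. The letters $c$ and $C$ stand for positive constants that may change from line to line. For $\beta\in(0,1)$,
$$
\VaR_\beta(S)=\inf\{s\in\R:\p(S>s)\le\beta\},\qquad
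\ES_\beta(S)=\frac1\beta\int_0^\beta\VaR_u(S)\dd u .
$$

\begin{definition}[\citealp{HLW25}]
For $\rho\in\{\VaR,\ES\}$ let $b^\rho_S(z)=\inf\{\beta\in(0,1):\rho_\beta(S)\le z\}$, with $\inf\varnothing=1$. The DQ of the portfolio $\bw$ at level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:D}
D^\rho(\bw)=\DQ^\rho_\alpha(\bw\odot\bX)=\frac1\alpha\, b^\rho_{\bw^\top\bX}\left(\sum_{i=1}^n\rho_\alpha(w_iX_i)\right).
\end{equation}
\end{definition}

We have $b_S^{\VaR}(z)=\p(S>z)$, while $b^{\ES}_S$ is the buffered probability of exceedance \citep{MU18}. Given observations $\bX^{(1)},\dots,\bX^{(N)}$, the empirical estimator $\wD^\rho(\bw)$ studied by \citet{HLZ25} is \eqref{eq:D} evaluated under the empirical law. In particular, the stand-alone capitals $\rho_\alpha(w_iX_i)$ are estimated too. Both $D^\rho$ and $\wD^\rho$ take values in $[0,1/\alpha]$. Both are unchanged when constants are added to the losses or $\bw$ is multiplied by a positive number.

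A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. Constants are included. We use one assumption for each risk measure.

\begin{assumption}\label{ass:VaR}
$\rho=\VaR$, $\alpha\in(0,1/\e)$, and $\bX$ has the law of $\bY/T$, where $(\bY,T)$ is log-concave in $\R^{n+1}$ and $T>0$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:ES}
$\rho=\ES$, $\alpha\in(0,1)$, and $\bX$ is log-concave.
\end{assumption}

\begin{remark}
Taking $T=1$ shows that Assumption~\ref{ass:VaR} allows every log-concave law. It also allows every density proportional to $V^{-(n+\nu)}$ with $V:\R^n\to(0,\infty]$ convex and $\nu\ge1$, a family of convex measures in the sense of \citet{B74}. To see this, give $(\bY,T)$ the log-concave density proportional to $t^{\nu-1}\exp(-tV(\mathbf y/t))$ on $\{t>0\}$. The multivariate t-distributions with $\nu\ge1$ degrees of freedom are of this form. For ES some further restriction on tails is unavoidable, since the Cauchy law has infinite ES.
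\end{remark}

We will use the following standard facts. See \citet{LV07} for (F1) and (F3), and \citet{KS16} for (F2).
\begin{enumerate}[(F1)]
\item Log-concavity is preserved by affine maps, independent products and conditioning on a convex set of positive probability. A log-concave real variable $S$ has a log-concave survival function, so $s\mapsto\E[S-s\mid S>s]$ is decreasing.
\item In dimension one or two, a log-concave law with mean zero and identity covariance has a density bounded by $C\e^{-c|x|}$, with absolute constants.
\item (Gr\"unbaum's inequality.) A nondegenerate log-concave $S$ satisfies $\p(S>\E[S])\ge1/\e$.
\end{enumerate}
We also use the formula of \citet{RU02}: for integrable $S$ and all $s\in\R$,
\begin{equation}\label{eq:RU}
\ES_\beta(S)\le s+\frac1\beta\E[(S-s)_+],\qquad\text{with equality if }\p(S>s)=\beta .
\end{equation}

\section{Uniform consistency of the DQ estimator}\label{sec:3}

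Our main result controls the empirical DQ of all portfolios at once.

\begin{theorem}[Uniform error bound]\label{thm:upper}
Suppose that Assumption~\ref{ass:VaR} or Assumption~\ref{ass:ES} holds and that $\bX^{(1)},\dots,\bX^{(N)}$ are i.i.d.~copies of $\bX$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $x\ge1$, with probability at least $1-\e^{-x}$,
$$
\sup_{\bw\in\R^n}\left|\wD^\rho(\bw)-D^\rho(\bw)\right|\le C_\alpha\left(\psi(n,N)+\sqrt{x/N}\right).
$$
\end{theorem}

In particular, the estimator is uniformly consistent if $N\to\infty$ and $\log n=o(N)$. Short sales are unrestricted, and the law of $\bX$ may be singular.

No constraint on $\bw$ is needed because DQ supplies one. After the assets are centered and scaled, each stand-alone capital is bounded above and below by positive constants. For VaR this is where (F3) and $\alpha<1/\e$ enter. The total capital is then comparable to $|\bw|_1$. So DQ examines a linear form from an $\ell_1$ ball at a threshold that stays away from the center of its distribution. The next proposition treats such forms. It writes $P$ for the law of $\bW$ and $P_N$ for the empirical law of $N$ independent copies.

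\begin{proposition}\label{prop:ep}
Let $\bW$ be log-concave in $\R^m$ with $\|W_i\|_2\le1$ for $i\in[m]$. Let $\kappa\in(0,1)$, $x\ge1$ and $\epsilon=\psi(m,N)+\sqrt{x/N}$. Let $\mathcal A_\kappa$ be the set of linear forms $A=\bv^\top\bW$ with $|\bv|_1\le1$ and $\|A\|_2\ge\kappa$. Consider the functions
\begin{enumerate}[(i)]
\item $f=\id_{\{A>0\}}$, where $A\in\mathcal A_\kappa$;
\item $f=A_+/\mu$, where $A\in\mathcal A_\kappa$, $\mu\in[\epsilon,1]$ and $\E[\exp(\kappa A_+/\mu)]\le1+\mu/\kappa$.
\end{enumerate}
There are $c,C>0$, depending only on $\kappa$, such that if $\epsilon\le c$, then with probability at least $1-\e^{-x}$ all these functions satisfy $|P_Nf-Pf|\le C\epsilon$.
\end{proposition}

\begin{remark}
The exponents in \eqref{eq:psi} have a simple explanation. Sampling $k\le n$ positions approximates a portfolio within $k^{-1/2}$ in $L^2$, and the possible outcomes have entropy of order $k\log(\e n/k)$. A perturbation of this size changes an exceedance event only with probability $O(k^{-1/2})$. The scale $k$ therefore contributes an error of order $(\sqrt k\log(\e n/k)/N)^{1/2}$. The largest relevant $k$ is the smaller of $n$ and the value at which this error equals $k^{-1/2}$.
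\end{remark}

\section{Portfolio selection with DQ}\label{sec:4}

Theorem~\ref{thm:upper} justifies the use of the empirical DQ as an objective, as in \citet{HLW25}, and as a constraint, as proposed by \citet{HLZ25}.

\begin{proposition}\label{prop:select}
Under the conditions of Theorem~\ref{thm:upper}, let $\eta=C_\alpha(\psi(n,N)+\sqrt{x/N})$. With probability at least $1-\e^{-x}$, the following hold for all nonempty $\cW\subseteq\R^n$.
\begin{enumerate}[(i)]
\item If $\widehat\bw\in\cW$ and $\wD^\rho(\widehat\bw)\le\inf_{\cW}\wD^\rho+\delta$, then $D^\rho(\widehat\bw)\le\inf_{\cW}D^\rho+2\eta+\delta$.
\item Let $d\in\R$, and let $\widehat\bw$ maximize a function $u$ over $\{\bw\in\cW:\wD^\rho(\bw)\le d-\eta\}$. Then $D^\rho(\widehat\bw)\le d$, and $u(\widehat\bw)\ge u(\bw)$ for every $\bw\in\cW$ with $D^\rho(\bw)\le d-2\eta$.
\end{enumerate}
\end{proposition}

The set $\cW$ and the objective $u$ may depend on the data. For example, $u$ may be an estimated return and $\cW$ may encode cardinality limits. We call $D^\rho(\widehat\bw)-\inf_\cW D^\rho$ the \emph{excess DQ} of $\widehat\bw$ over $\cW$.

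\section{Optimality of the rate}\label{sec:5}

A \emph{selection rule} on $\cW$ is a measurable map from $N$ i.i.d.~observations to $\cW$. It may use the knowledge that the losses are log-concave.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\rho=\VaR$ and $\alpha\in(0,1/\e)$, or $\rho=\ES$ and $\alpha\in(0,1)$. There are $c_\alpha,K_\alpha>0$ such that the following hold for all $n\ge2$ and $N\ge1$, with $\overline\psi=\min\{1,\psi(n,N)\}$.
\begin{enumerate}[(i)]
\item There is a finite set $\cW\subset\Delta_n$ such that every selection rule on $\cW$ has, under some log-concave law, excess DQ at least $c_\alpha\overline\psi$ with probability at least $1/4$.
\item If $n\ge K_\alpha N^{2/3}$, the same holds with $\cW=\Delta_n$.
\item Every estimator $\widetilde D$ of the function $D^\rho$ satisfies, under some log-concave law,
$$\p\left(\sup_{\bw\in\Delta_n}|\widetilde D(\bw)-D^\rho(\bw)|\ge c_\alpha\overline\psi/2\right)\ge1/4 .$$
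\end{enumerate}
\end{theorem}

Thus $\overline\psi$ is the minimax rate in both models, and uniformly consistent estimation as $N\to\infty$ is possible if and only if $\log n=o(N)$. The hard examples have one common factor, whose loss has an almost sharp upper limit along an unknown sparse portfolio.

The next result shows that the condition $\alpha<1/\e$ marks a real transition.

\begin{theorem}[The critical VaR level]\label{thm:level}
Let $\rho=\VaR$ and $\alpha\in[1/\e,1/2)$. There are $c_\alpha,K_\alpha>0$ such that, whenever $n\ge K_\alpha N$, statements (i) and (iii) of Theorem~\ref{thm:lower} hold with $\overline\psi$ replaced by $1$.
\end{theorem}

\section{Dependent data}\label{sec:6}

For a stationary sequence, let $\beta_{\rm mix}(q)$ be the supremum over $k$ of the total variation distance between the joint law of $(\bX^{(j)})_{j\le k}$ and $(\bX^{(j)})_{j\ge k+q}$ and the product of their laws. The standard blocking argument \citep{Y94} extends Theorem~\ref{thm:upper}.

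\begin{proposition}\label{prop:dep}
Let $(\bX^{(k)})_{k\ge1}$ be stationary, and let its marginal law satisfy Assumption~\ref{ass:VaR} or Assumption~\ref{ass:ES}. If $q$ divides $N$ and $x\ge1$, then with probability at least $1-q\e^{-x}-N\beta_{\rm mix}(q)$,
$$
\sup_{\bw\in\R^n}\left|\wD^\rho(\bw)-D^\rho(\bw)\right|\le C_\alpha\left(\psi(n,N/q)+\sqrt{qx/N}\right).
$$
\end{proposition}

If $\beta_{\rm mix}$ decays geometrically, uniformly in $n$, the effective sample size is thus of order at least $N/\log N$. This mixing condition is stronger than the $\alpha$-mixing used by \citet{HLZ25} for a fixed portfolio.

\section{Conclusion}\label{sec:7}

Under Assumption~\ref{ass:VaR} or~\ref{ass:ES} and i.i.d.~sampling, the empirical DQ is a rate-optimal estimator of the diversification of all portfolios simultaneously. It remains consistent when the assets far outnumber the observations, provided that $\log n=o(N)$, and it can then be optimized or constrained without regularization.

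Some questions remain open. Our ES bound does not cover heavy tails. We have not tracked the dependence of the constants on $\alpha$, so the margin $\eta$ in Proposition~\ref{prop:select} is specified only in order of magnitude. Finally, when $n$ is of smaller order than $N^{2/3}$, our selection lower bound uses a finite feasible set, and a faster selection rate may be possible on the full simplex.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of the main results}\label{app}

\subsection{Proofs in Section \ref{sec:3}}

We begin with an estimate for thin slabs.

\begin{lemma}\label{lem:slab}
There are absolute constants $c,C>0$ with the following property. Let $(A,B)$ be log-concave with $\|A\|_2>0$, and let $d,t>0$ with $\|B\|_2\le d$. Then $\E[\e^{c|B|/d}]\le C$ and
\begin{align}
\E\left[\e^{c|B|/d}\id_{\{|A|\le t\}}\right]&\le Ct/\|A\|_2,\label{eq:slab}\\
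\E\left[\e^{c|B|/d}\id_{\{|A|\le d+|B|\}}\right]&\le Cd/\|A\|_2.\label{eq:wedge}
\end{align}
In particular, $\p(|A|\le t)\le Ct/\|A\|_2$, and hence $\|A\|_2\le C\E[|A|]$.
\end{lemma}

\begin{proof}
For the first two bounds we may scale so that $\|A\|_2=d=1$. Write $A=a+\sigma\xi_1$ and $B=b_0+b_1\xi_1+b_2\xi_2$, where $\sigma\ge0$ and $\xi=(\xi_1,\xi_2)$ is log-concave with mean zero and identity covariance. In degenerate cases we add independent normal coordinates. Then $a^2+\sigma^2=1$ and $|B|\le1+|\xi|$, so (F2) gives $\E[\e^{c|B|}]\le C$. This also proves \eqref{eq:slab} for $t\ge1/4$.

Let $t<1/4$. If $\sigma=0$, the event $\{|A|\le t\}$ is null. Otherwise, using (F2) and integrating out the second coordinate, the left side of \eqref{eq:slab} is at most
$$
C\int_{|a+\sigma y|\le t}\e^{-c'|y|}\dd y\le\frac{2Ct}{\sigma}\exp\left(-\frac{c'(|a|-t)_+}{\sigma}\right)
$$
for an absolute $c'>0$. Either $\sigma\ge1/2$ or $|a|-t\ge1/2$. In both cases the last expression is at most a constant times $t$.

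For \eqref{eq:wedge}, split according to $ld\le|B|<(l+1)d$, $l\ge0$. With $c/2$ in place of $c$, \eqref{eq:slab} bounds the $l$th part by $C\e^{-cl/2}(l+2)d/\|A\|_2$. Now sum over $l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ep}]
Constants in this proof depend only on $\kappa$. Write $U\prec\delta$ if $\E[\e^{c|U|}]\le1+C\delta$ for such constants. By convexity, $U\prec\delta$ and $U'\prec\delta$ imply $U+U'\prec\delta$, and $U\prec\delta$ implies $rU\prec r\delta$ for $0\le r\le C$. If $U\prec\delta$, then $\E[|U|^p]\le p!\,C^p\delta$ for all integers $p\ge1$. Bernstein's inequality \citep[Theorem 2.10]{BLM13} then gives, for $y>0$,
\begin{equation}\label{eq:bern}
\p\left(|P_NU-PU|>C\left(\sqrt{\delta y/N}+y/N\right)\right)\le2\e^{-y}.
\end{equation}
We treat the classes (i) and (ii) separately but in the same notation. A function $f_\theta$ is indexed by $\theta=(A,\mu)$, with $\mu=1$ in class (i). The distance between two indices is $\|A-A'\|_2+|\mu-\mu'|$. Note that $f_\theta\prec\mu\le1$.

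\medskip\noindent\emph{Step 1: increments.} We claim that if $\theta$ and $\theta'$ are within distance $d>0$, then
\begin{equation}\label{eq:incr}
f_\theta-f_{\theta'}\prec d.
\end{equation}
In class (i) this follows from $|f_\theta-f_{\theta'}|\le\id_{\{|A|\le|A-A'|\}}$ and \eqref{eq:wedge}.

In class (ii), Markov's inequality gives $\p(A>l\mu)\le\mu/(\kappa(\e^{\kappa l}-1))$ for $l\ge1$. Let $B$ be any linear form in $\bW$ with $\|B\|_2\le d$. By Cauchy--Schwarz and \eqref{eq:slab},
$$
\E\left[\e^{c|B|/d}\id_{\{l\mu<A\le(l+1)\mu\}}\right]\le C\mu\left(\frac{l+1}{\e^{\kappa l}-1}\right)^{1/2}.
$$
For $l=0$, \eqref{eq:slab} gives the bound $C\mu$ directly. Summing over $l$,
\begin{equation}\label{eq:half}
\frac{|B|}{d}\id_{\{A>0\}}\prec\mu\qquad\text{whenever }\|B\|_2\le d .
\end{equation}
If $\min\{\mu,\mu'\}\le d$, then $\mu,\mu'\le2d$, and \eqref{eq:incr} follows from $f_\theta\prec\mu$ and $f_{\theta'}\prec\mu'$. Otherwise $d<\mu$ and $\mu'\le2\mu$. With $B=A-A'$,
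$$
|f_\theta-f_{\theta'}|\le\frac d\mu\left(\frac{|B|}d\id_{\{A>0\}}+\frac{|B|}d\id_{\{A'>0\}}+f_{\theta'}\right).
$$
The expression in parentheses is $\prec\mu$, which proves \eqref{eq:incr}.

\medskip\noindent\emph{Step 2: nets.} For $j\ge0$ let $k_j=4^j$ and $\gamma_j=2^{-j}$. Let $\mathcal N_j$ be the set of averages of $k_j$ elements of $\{0,\pm W_1,\dots,\pm W_m\}$, with repetition allowed. Then $|\mathcal N_j|\le\e^{H_j}$, where $H_j=\log\binom{2m+k_j}{k_j}$. Counting multisets shows that $j+1\le H_j\le H_{j+1}\le4H_j$.

Given $A=\bv^\top\bW$ with $|\bv|_1\le1$, draw $k_j$ elements independently, taking $\mathrm{sign}(v_i)W_i$ with probability $|v_i|$ and $0$ with the remaining probability. Denote expectation over these draws by $\E'$. Their average $\widetilde A\in\mathcal N_j$ satisfies
\begin{equation}\label{eq:maurey}
\E'[\widetilde A]=A\ \text{ as linear forms},\qquad \E'\left[\|\widetilde A-A\|_2^2\right]\le\gamma_j^2 .
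\end{equation}
So every index lies within $2\gamma_j$ of $\mathcal N_j\times\{\gamma_j,2\gamma_j,\dots,1\}$. Choosing one index in each of these balls that contains one, we obtain a set $\Theta_j$ of at most $\e^{2H_j}$ indices of the class. Every index $\theta$ has a point $\pi_j\theta\in\Theta_j$ within distance $4\gamma_j$.

When $\psi(m,N)\le1$, \eqref{eq:psi} gives $H_0=\log(2m+1)\le CN\psi(m,N)^2$. Hence $H_0+x\le N$ if $\epsilon$ is small enough. Let $J$ be the largest $j$ with $H_j+x\le N\gamma_j$, and put $a_j=(\gamma_j(H_j+x)/N)^{1/2}$. Then $(H_j+x)/N\le a_j\le\gamma_j$ for $j\le J$. Maximality gives $N\gamma_J/2<4(H_J+x)$, so $\gamma_J\le3a_J$. We claim that
\begin{equation}\label{eq:sum}
\gamma_J+\sum_{j=0}^Ja_j\le C\epsilon .
\end{equation}
Since $\sum_j\sqrt{\gamma_j}<\infty$, it is enough to show that $\sum_{j\le J}\sqrt{\gamma_jH_j}\le C\sqrt N\psi(m,N)$. The bound $\binom pq\le(\e p/q)^q$, used with $q=k_j$ if $k_j\le m$ and with $q=2m$ otherwise, gives
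\begin{equation}\label{eq:terms}
\sqrt{\gamma_jH_j}\le Cm^{1/4}\e^{-y_j/4}\sqrt{1+y_j},\qquad y_j=|\log(k_j/m)|.
\end{equation}
The sum over all $j$ is at most $Cm^{1/4}$, which settles the case $m\le N^{2/3}$.

If $m>N^{2/3}$, put $L=\log(\e m/N^{2/3})$ and $k_*=(N/L)^{2/3}<m$. For $k_j\ge k_*$ we have
$$H_j\ge k_j\log(1+2m/k_j)\ge k_*\log(1+2m/k_*)\ge k_*L/2 .$$
Together with $H_J\le N/\sqrt{k_J}$, this forces $k_J\le4k_*$. The sum of \eqref{eq:terms} over $k_j\le4k_*$ is at most $Ck_*^{1/4}(1+\log(m/k_*))^{1/2}\le CN^{1/6}L^{1/3}$. This proves \eqref{eq:sum}.

\medskip\noindent\emph{Step 3: a convex bound for the last increment.} Write $\gamma=\gamma_J$ and fix $\theta_0=(A_0,\mu_0)\in\Theta_J$. For a linear form $B$, let $R(B)=(\gamma+|B|-|A_0|)_+/\gamma$ and define
$$
\Gamma_{\theta_0}(B)=
\begin{cases}
R(B)&\text{in class (i)},\\
R(B)+\left(|B|\id_{\{A_0>0\}}+\gamma f_{\theta_0}\right)/\mu_0&\text{in class (ii)}.
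\end{cases}
$$
At every point of $\R^m$ this is a convex function of $B$. If $\theta=(A,\mu)$ and $\pi_J\theta=\theta_0$, then
\begin{equation}\label{eq:env}
|f_\theta-f_{\theta_0}|\le C\,\Gamma_{\theta_0}(A-A_0).
\end{equation}
In class (i) this holds because $R(B)\ge1$ on $\{|A_0|\le|B|\}$. In class (ii) we have $\mu,\mu_0\ge\epsilon\ge c\gamma$ by \eqref{eq:sum}, and $|\mu-\mu_0|\le4\gamma$, so $\mu_0\le C\mu$. Then \eqref{eq:env} follows from
$$
|f_\theta-f_{\theta_0}|\le\frac{|B|\id_{\{A_0>0\}}+(|B|-|A_0|)_++|\mu-\mu_0|f_{\theta_0}}{\mu},\qquad B=A-A_0 .
$$

For any linear form $B$, put $\ell=\ell(B)=\max\{1,\|B\|_2/\gamma\}$. By \eqref{eq:wedge} with $d=\ell\gamma$,
$$
\frac{R(B)}\ell\le\left(1+\frac{|B|}{\ell\gamma}\right)\id_{\{|A_0|\le\ell\gamma+|B|\}}\prec\ell\gamma .
$$
In class (ii), multiplying \eqref{eq:half} with $d=\ell\gamma$ by $\gamma/\mu_0\le C$ gives $|B|\id_{\{A_0>0\}}/(\ell\mu_0)\prec\gamma$. Likewise $\gamma f_{\theta_0}/\mu_0\prec\gamma$. In both classes, therefore,
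\begin{equation}\label{eq:envsmall}
\Gamma_{\theta_0}(B)/\ell(B)^2\prec\gamma .
\end{equation}

\medskip\noindent\emph{Step 4: chaining.} Apply \eqref{eq:bern} with $y=10(H_j+x)$ to the following functions:
\begin{itemize}
\item for $j=0$, the functions $f_{\pi_0\theta}\prec1$;
\item for $1\le j\le J$, the increments $f_{\pi_j\theta}-f_{\pi_{j-1}\theta}\prec\gamma_j$;
\item for $j=J$, the functions \eqref{eq:envsmall} with $\theta_0\in\Theta_J$ and $B=A'-A_0$, $A'\in\mathcal N_J$.
\end{itemize}
Each family has at most $\e^{4H_j}$ members. For the two classes together, the probability that some bound fails is at most $8\sum_j\e^{-6H_j-10x}\le\e^{-x}$. Outside this event, every listed function $U$ at level $j$ satisfies $|P_NU-PU|\le Ca_j$. By \eqref{eq:sum}, $|(P_N-P)f_{\pi_J\theta}|\le C\epsilon$ for all $\theta$. Moreover,
$$P_N\Gamma_{\theta_0}(A'-A_0)\le C\gamma\,\ell(A'-A_0)^2\qquad\text{for all }\theta_0\in\Theta_J,\ A'\in\mathcal N_J .$$
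Given $\theta=(A,\mu)$, let $\theta_0=\pi_J\theta$ and let $\widetilde A\in\mathcal N_J$ be as in \eqref{eq:maurey}. By \eqref{eq:env} and Jensen's inequality,
$$
P_N|f_\theta-f_{\theta_0}|\le C\,\E'\left[P_N\Gamma_{\theta_0}(\widetilde A-A_0)\right]
\le C\gamma\left(1+\gamma^{-2}\,\E'\left[\|\widetilde A-A_0\|_2^2\right]\right)\le C\gamma .
$$
Also $P|f_\theta-f_{\theta_0}|\le C\gamma$ by \eqref{eq:incr}. Since $\gamma\le C\epsilon$, the proof is complete.
\end{proof}

In both parts of the proof of Theorem~\ref{thm:upper}, constants depend only on $\alpha$, and we put $\epsilon=\psi(n+1,N)+\sqrt{x/N}$. The function $\psi$ is increasing in $n$, and $\psi(n+1,N)\le2\psi(n,N)$. Since $D^\rho$ and $\wD^\rho$ are bounded by $1/\alpha$, we may assume that $\epsilon$ is smaller than any given constant. Constant assets affect neither quantity and are discarded. Rescaling an asset only reparametrizes the weights. Both quantities vanish at $\bw=\mathbf 0$, so we may take $|\bw|_1=1$. The threshold in \eqref{eq:D} is then a convex combination of the numbers $\rho_\alpha(\pm X_i)$.

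\begin{proof}[Proof of Theorem \ref{thm:upper} for VaR]
Realize the sample as $\bY^{(k)}/T^{(k)}$ with i.i.d.~pairs. Scale $(\bY,T)$ so that $\|T\|_2=1$. Then $\E[T]\ge c$ by Lemma~\ref{lem:slab}. Replacing $\bY$ by $\bY-T\E[\bY]/\E[T]$ only translates $\bX$. We may thus assume that $\E[Y_i]=0$ and $\|Y_i\|_2=1$. Put $\bW=(\bY,T)$.

\medskip\noindent\emph{Step 1: location of the thresholds.} Let $Z=Y/T$, where $Y$ is one of the variables $\pm Y_i$. By (F3) and \eqref{eq:wedge}, for $s>0$,
$$
\frac1\e-Cs\le\p(Y>0)-\p(|Y|\le sT)\le\p(Z>s)\le\p(T\le|Y|/s)\le\frac Cs .
$$
Since $\alpha<1/\e$, there is $M=M(\alpha)\ge2$ such that $\VaR_\alpha(Z)\in[2/M,M/2]$.

\medskip\noindent\emph{Step 2: survival functions.} For $|\bv|_1\le1$ and $s\in[1/M,M]$, let $G_\bv(s)=\p(\bv^\top\bX>s)$, with empirical version $\widehat G_\bv(s)$. The event here is $\{A>0\}$ for $A=(\bv^\top\bY-sT)/(1+M)$, and $\|A\|_2\ge|\E[A]|\ge\kappa$ for some $\kappa=\kappa(\alpha)>0$. On the event of Proposition~\ref{prop:ep}, for all such $\bv$ and all $s,s'\in[1/M,M]$,
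\begin{equation}\label{eq:G}
|\widehat G_\bv(s)-G_\bv(s)|\le C\epsilon,\qquad|G_\bv(s)-G_\bv(s')|\le C|s-s'| .
\end{equation}
The second inequality comes from \eqref{eq:wedge}.

\medskip\noindent\emph{Step 3: estimated thresholds.} Let $t=\VaR_\alpha(Z)$. By continuity, $\p(Z>t)=\alpha$. We show that
\begin{equation}\label{eq:dens}
\p(s<Z\le s+h)\ge ch\qquad\text{for }s\in(0,t],\ h\in(0,1].
\end{equation}
By Lemma~\ref{lem:slab} there is $\tau=\tau(\alpha)>0$ with $\p(T<\tau)\le\alpha/4$. Let $Q$ be the survival function of $Y-sT$ conditionally on $T\ge\tau$. It is log-concave by (F1). Since $\p(Y>sT)\ge\alpha$ and $\p(Y\le sT)\ge1/\e>\alpha$, we have $Q(0)\in[\alpha/2,1-\alpha/2]$. Chebyshev's inequality gives $Q(-K)\ge1-\alpha/4$ for some $K=K(\alpha)>0$. Log-concavity now yields $Q(y)\le Q(0)\e^{-cy}$ for $y\ge0$. Hence
$$\p(s<Z\le s+h)\ge\p(0<Y-sT\le\tau h,\ T\ge\tau)\ge ch,$$
which is \eqref{eq:dens}.

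For $h\le1/M$ we obtain $\p(Z>t-h)\ge\alpha+ch$ and $\p(Z>t+h)\le\alpha-ch$. Take $h$ to be a large constant multiple of $\epsilon$. By \eqref{eq:G}, the empirical VaR of $Z$ lies within $h$ of $t$.

Consequently, the true and empirical thresholds $z$ and $\widehat z$ of any portfolio lie in $[1/M,M]$ and differ by at most $C\epsilon$. By \eqref{eq:G},
$$\alpha\left|\wD^{\VaR}(\bw)-D^{\VaR}(\bw)\right|=|\widehat G_\bw(\widehat z)-G_\bw(z)|\le C\epsilon .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} for ES]
We may assume that $\E[X_i]=0$ and $\|X_i\|_2=1$. Put $\bW=(\bX,1)$. For $Z=\pm X_i$, the function $\beta\mapsto\beta\ES_\beta(Z)$ is concave on $[0,1]$ and vanishes at both ends. Its maximum is $\E[Z_+]=\E[|Z|]/2\in[c,1]$. So there are $M=M(\alpha)\ge2$ and a neighborhood of $\alpha$, depending only on $\alpha$, on which $\beta\mapsto\ES_\beta(Z)$ is $C$-Lipschitz with values in $[2/M,M/2]$.

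For $S=\bv^\top\bX$ with $|\bv|_1\le1$, write $b_S=b^{\ES}_S$ and let $\widehat b_S$ be its empirical version. We will show that, on the event of Proposition~\ref{prop:ep} with a suitable $\kappa=\kappa(\alpha)$,
\begin{equation}\label{eq:b}
|\widehat b_S(z)-b_S(z)|\le C\epsilon,\qquad|b_S(z)-b_S(z')|\le C|z-z'|
\end{equation}
for all such $S$ and all $z,z'\in[1/M,M]$.

This implies the theorem. Indeed, $b_Z(\ES_\beta(Z))=\beta$ because $Z$ has a density. So the first bound places the empirical $\ES_\alpha$ of $Z$ between $\ES_{\alpha+2C\epsilon}(Z)$ and $\ES_{\alpha-2C\epsilon}(Z)$. The true and empirical thresholds of every portfolio then differ by $O(\epsilon)$, and we conclude as for VaR.

\medskip\noindent\emph{Step 1: the tail of $S$.} Fix $S$ and $z$, and put $b=b_S(z)$. Since $z>\E[S]=0$, we have $b<1$. Suppose first that $b>0$. Then $S$ has a density and $\ES_b(S)=z$. For $\beta\in(0,b]$ put
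$$s_\beta=\VaR_\beta(S),\qquad\mu_\beta=\ES_\beta(S)-s_\beta,\qquad f_\beta=(S-s_\beta)_+/\mu_\beta,$$
so that $\E[f_\beta]=\p(S>s_\beta)=\beta$. By (F1) and (F3),
$$1/M\le\ES_\beta(S)\le(s_\beta)_++\E[S\mid S>0]\le|s_\beta|+\e\|S\|_2\le3\|S-s_\beta\|_2 .$$
Markov's inequality and Lemma~\ref{lem:slab} then give $\beta/2\le\p(0<S-s_\beta\le2\mu_\beta)\le C\mu_\beta$. Conditionally on $S>s_\beta$, the variable $f_\beta$ is positive and log-concave with mean $1$, so Lemma~\ref{lem:slab} bounds an exponential moment of it. In summary,
\begin{equation}\label{eq:adm}
\|S-s_\beta\|_2\ge c,\qquad\beta\le C\mu_\beta,\qquad\E[\e^{cf_\beta}]\le1+C\beta .
\end{equation}
In particular, $-\frac{\mathrm d}{\mathrm d\beta}\ES_\beta(S)=\mu_\beta/\beta\ge c$ on $(0,b]$. Integrating this between $b_S(z')$ and $b$, for $z'>z$, proves the second bound in \eqref{eq:b}. That bound is trivial if $b=0$.

If $s_b<0$, then $b\ge1/\e$ and $bz=\E[|S|\id_{\{S\le s_b\}}]\le1/|s_b|$. Hence $-\e M\le s_b\le M$ and $\mu_b\le(1+\e)M$ in all cases. For $\beta\in[b/2,b]$, \eqref{eq:RU} gives $s_b\le s_\beta\le\ES_\beta(S)\le s_b+2\mu_b$. We can therefore fix $M'=M'(\alpha)\ge M+2$ such that
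$$|s_\beta|+\mu_\beta+2\le M'\qquad\text{for }\beta\in[b/2,b].$$
If $b=0$, then $S\le z$ almost surely. In that case put $s_b=z$, $\mu_b=0$ and $f_b=0$, so that \eqref{eq:adm} still holds for $\beta=b$.

\medskip\noindent\emph{Step 2: upper bound for $\widehat b_S(z)$.} Let $s=s_b-M'\epsilon$, $\mu=z-s=\mu_b+M'\epsilon$ and $f=(S-s)_+/\mu$. Almost surely,
$$f\le\frac{\mu_b}\mu f_b+\frac{M'\epsilon}\mu\id_{\{S>s\}},$$
and the right side is a convex combination. By Lemma~\ref{lem:slab}, $\p(S>s)\le b+C\epsilon$. Thus $\E[f]\le b+C\epsilon$ and $\E[\e^{cf}]\le1+C(b+\epsilon)\le1+C\mu$. For small $\epsilon$ we also have $\|S-s\|_2\ge c$. So $f$ belongs to class (ii) of Proposition~\ref{prop:ep}, with index $((S-s)/M',\mu/M')$, if $\kappa$ is small enough. Applying \eqref{eq:RU} under the empirical law gives
$$\widehat b_S(z)\le P_Nf\le b+C\epsilon .$$

\medskip\noindent\emph{Step 3: lower bound for $\widehat b_S(z)$.} Let $\delta=K\epsilon$, where $K=K(\alpha)$ is large. If $b\le8\delta$, there is nothing to prove. Otherwise put $\beta=b-4\delta$, so that $\beta>b/2$ and $\beta>4\delta$. By \eqref{eq:adm}, $\mu_\beta/M'\ge\epsilon$. Hence Proposition~\ref{prop:ep} applies to both $\id_{\{S>s_\beta\}}$ and $f_\beta$, with a $\kappa$ that does not depend on $K$. For large $K$, the numbers $\widehat\beta=P_N(S>s_\beta)$ and $P_Nf_\beta$ are both within $\delta$ of $\beta$. By \eqref{eq:RU}, the empirical ES of $S$ at level $\widehat\beta$ equals
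$$
s_\beta+\mu_\beta\frac{P_Nf_\beta}{\widehat\beta}\ge s_\beta+\mu_\beta\frac{\beta-\delta}{\beta+\delta}>s_\beta+\mu_\beta\frac{\beta}{\beta+4\delta}\ge\ES_b(S)=z .
$$
Therefore $\widehat b_S(z)\ge\widehat\beta\ge b-5\delta$. This completes the proof of \eqref{eq:b}.
\end{proof}

\subsection{Proof in Section \ref{sec:4}}

\begin{proof}[Proof of Proposition \ref{prop:select}]
On the event of Theorem~\ref{thm:upper}, $|\wD^\rho-D^\rho|\le\eta$ on $\R^n$. This gives (i). It also gives $\{D^\rho\le d-2\eta\}\subseteq\{\wD^\rho\le d-\eta\}\subseteq\{D^\rho\le d\}$, which implies (ii).
\end{proof}

\subsection{Proofs in Section \ref{sec:5}}

We use two standard tools. First, if $n\ge16k$, there is a family $\Theta$ of $k$-subsets of $[n]$ with
\begin{equation}\label{eq:pack}
|\theta\cap\theta'|\le k/2\ \text{ for }\theta\ne\theta',\qquad\log|\Theta|\ge\frac k4\log\frac nk .
\end{equation}
Indeed, a random $k$-set meets a given one in more than $k/2$ points with probability at most $2^k(k/n)^{k/2}\le(k/n)^{k/4}$, so a maximal family will do. Second, suppose that $|\Theta|\ge16$ and that the laws $P_\theta$, $\theta\in\Theta$, have pairwise Kullback--Leibler divergences at most $(\log|\Theta|)/(4N)$. By Fano's inequality, every estimator of $\theta$ from $N$ i.i.d.~observations is wrong with probability at least $1/2$ under some $P_\theta$ \citep[Chapter 2]{T09}.

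Let $\xi$ be standard normal, with density $\varphi$ and survival function $\overline\Phi$. Let $E$ be an independent standard exponential variable, and put $U_\sigma=\sigma\xi-E$. For $\sigma>0$, its density is
$$g_\sigma(y)=\e^{y+\sigma^2/2}\,\overline\Phi(y/\sigma+\sigma)\le1 .$$

\begin{lemma}\label{lem:edge}
Let $\rho\in\{\VaR,\ES\}$ and $b(\sigma,z)=b^\rho_{U_\sigma}(z)$ for $\sigma>0$.
\begin{enumerate}[(i)]
\item The function $b(\sigma,\cdot)$ is $2$-Lipschitz.
\item For each $\overline\sigma>0$ there are $c,y_0>0$ such that $\partial_\sigma b(\sigma,z)\ge c$ whenever $0<\sigma\le\overline\sigma$ and $|z|\le y_0\sigma$.
\item For $h\in(0,1]$ and $\delta\in\R$, the Kullback--Leibler divergence between the laws of $U_h$ and $U_h-\delta$ is at most $C\delta^2(h+|\delta|)/h^2$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For VaR this follows from $g_\sigma\le1$. The same bound gives $\VaR_u(U_\sigma)-\VaR_\beta(U_\sigma)\ge\beta-u$ for $u<\beta$. Hence $-\partial_\beta\ES_\beta=(\ES_\beta-\VaR_\beta)/\beta\ge1/2$, which proves the claim for ES.

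(ii) For VaR we have $b(\sigma,z)=\overline\Phi(z/\sigma)-g_\sigma(z)$. Differentiating in $\sigma$ and then writing $y=z/\sigma$,
$$\partial_\sigma b(\sigma,z)=\varphi(y)-\sigma\e^{\sigma y+\sigma^2/2}\,\overline\Phi(y+\sigma).$$
The right side is continuous in $(\sigma,y)\in[0,\overline\sigma]\times\R$. It is positive at $y=0$, because $\sigma\overline\Phi(\sigma)<\varphi(\sigma)$. Compactness gives the claim.

For ES, note that $U_\sigma/\sigma$ has density proportional to $\e^{\sigma y}\overline\Phi(y+\sigma)$. The integral
$$\int_{-K}^\infty y\,\e^{\sigma y}\,\overline\Phi(y+\sigma)\dd y$$
is continuous in $\sigma\in[0,\overline\sigma]$ and decreasing in $K\ge0$. For each $\sigma$ it is negative when $K$ is large: for $\sigma>0$ because $\E[U_\sigma]=-1$, and for $\sigma=0$ because it tends to $-\infty$. By compactness there are $K,y_0>0$ with $\E[U_\sigma\mid U_\sigma>-K\sigma]\le-2y_0\sigma$ for all $\sigma\in(0,\overline\sigma]$.

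If $|z|\le y_0\sigma$, the solution $s$ of $\E[U_\sigma\mid U_\sigma>s]=z$ therefore lies in $(-K\sigma,z)$, and $b(\sigma,z)=\p(U_\sigma>s)$. Gaussian integration by parts gives $\partial_\sigma\E[(U_\sigma-s)_+]=\sigma g_\sigma(s)$ for fixed $s$. By \eqref{eq:RU}, at $\beta=b(\sigma,z)$ we have $\partial_\sigma\ES_\beta(U_\sigma)=\sigma g_\sigma(s)/\beta$ and $\partial_\beta\ES_\beta(U_\sigma)=-(z-s)/\beta$. The implicit function theorem yields
$$\partial_\sigma b(\sigma,z)=\frac{\sigma g_\sigma(s)}{z-s}\ge\frac{\e^{-K\overline\sigma}\,\overline\Phi(y_0+\overline\sigma)}{K+y_0}.$$

(iii) Let $V=-\log g_h$, and let $\Lambda=\varphi/\overline\Phi$ be the normal hazard rate, which satisfies $0<\Lambda'<1$. Then $V''(y)=h^{-2}\Lambda'(y/h+h)$. Since $g_h\le1$ and $\p(U_h>0)\le h$, for any $t\in\R$,
$$
\E[V''(U_h+t)]\le\frac{\p(U_h+t>0)}{h^2}+\int_{-\infty}^0V''(y)\dd y\le\frac{h+|t|}{h^2}+\frac{\Lambda(1)}h .
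$$
The divergence equals $\E[V(U_h+\delta)-V(U_h)]$, and $\E[V'(U_h)]=0$. Taylor's formula gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants depend only on $\alpha$. Part (iii) follows from (i), because the minimizer of $\widetilde D$ over $\cW$ has excess DQ at most $2\max_{\cW}|\widetilde D-D^\rho|$.

\medskip\noindent\emph{Step 1: the models.} The function $r(\sigma)=\rho_\alpha(U_\sigma)$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. It satisfies $r(0)<0$ and $r(\sigma)/\sigma\to\rho_\alpha(\xi)>0$ as $\sigma\to\infty$. Fix $a>0$ with $r(a)=0$.

Let $k_0$ be a large integer constant, let $k$ be an integer with $k_0\le k\le n/16$, and let $h=k^{-1/2}$ and $\lambda\in(0,1]$. Take $\Theta$ as in \eqref{eq:pack}, and let $\bw^\theta$ put weight $1/k$ on each asset in $\theta$. Let $\boldsymbol\zeta$ be standard normal in $\R^n$ and independent of $U_h$. Define $P_\theta$ as the law of
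$$X_i=F+a\zeta_i,\quad i\in[n],\qquad\text{where }F=U_h-\lambda a\,\boldsymbol\zeta^\top\bw^\theta .$$
It is log-concave by (F1). Under $P_\theta$, a portfolio $\bw\in\Delta_n$ has total loss distributed as $U_{\sigma_\theta(\bw)}$, where
$$\sigma_\theta(\bw)^2=h^2+a^2|\bw-\lambda\bw^\theta|^2\in[h^2,1+4a^2].$$
For the single asset $i$ this equals $a^2+(1+a^2\lambda^2-2a^2\lambda\id_{\{i\in\theta\}})h^2$. Since $r(a)=0$, there is a number $z_0$ with
$$|z_0|\le Ch^2,\qquad|\rho_\alpha(X_i)-z_0|\le C\lambda h^2\quad\text{for all }i\in[n].$$
Write $D_\theta$ for $D^\rho$ under $P_\theta$. By Lemma~\ref{lem:edge}(i), $|\alpha D_\theta(\bw)-b(\sigma_\theta(\bw),z_0)|\le C\lambda h^2$. For large $k_0$ we have $|z_0|\le y_0h$. Lemma~\ref{lem:edge}(ii) then gives
\begin{equation}\label{eq:gap}
D_\theta(\bw)-D_\theta(\bw^\theta)\ge c\left(\sigma_\theta(\bw)-\sigma_\theta(\bw^\theta)\right)-C\lambda h^2\qquad\text{if }\sigma_\theta(\bw)\ge\sigma_\theta(\bw^\theta).
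\end{equation}

\medskip\noindent\emph{Step 2: a wrong choice is costly.} For $\theta'\ne\theta$,
$$\sigma_\theta(\bw^{\theta'})^2-\sigma_\theta(\bw^\theta)^2=2a^2\lambda\,\frac{k-|\theta\cap\theta'|}{k^2}\ge a^2\lambda h^2,$$
and both values of $\sigma_\theta$ are at most $Ch$. By \eqref{eq:gap}, and since $k_0$ is large, $\bw^{\theta'}$ has excess DQ at least $c\lambda h$ over $\cW=\{\bw^\theta:\theta\in\Theta\}$.

If $\lambda=1$, consider also a rule $\widehat\bw$ on $\Delta_n$, and let $\bw^{\widehat\theta}$ be a nearest point of $\cW$ to $\widehat\bw$. Distinct points of $\cW$ are at least $h$ apart. So $\widehat\theta\ne\theta$ implies $|\widehat\bw-\bw^\theta|\ge h/2$. Then $\sigma_\theta(\widehat\bw)\ge h(1+a^2/4)^{1/2}$, whereas $\sigma_\theta(\bw^\theta)=h$. By \eqref{eq:gap}, the excess DQ over $\Delta_n$ is at least $ch$.

\medskip\noindent\emph{Step 3: the models cannot be told apart.} The vector $\bX$ is a function of $(F,\boldsymbol\zeta)$ that does not involve $\theta$. Given $\boldsymbol\zeta$, the laws of $F$ under $\theta$ and $\theta'$ differ by the shift $\delta=\lambda a\,\boldsymbol\zeta^\top(\bw^\theta-\bw^{\theta'})$. This shift is centered normal with variance at most $2a^2\lambda^2h^2$. By Lemma~\ref{lem:edge}(iii), the divergence between $P_\theta$ and $P_{\theta'}$ is at most $C\lambda^2h$. Hence Fano's inequality applies whenever
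\begin{equation}\label{eq:fano}
N\lambda^2\le c_1k^{3/2}\log(n/k),
\end{equation}
for a suitable constant $c_1$. Under \eqref{eq:fano}, every rule on $\cW$ has excess DQ at least $c\lambda h$ with probability at least $1/2$ under some $P_\theta$. If $\lambda=1$, the same is true on $\Delta_n$.

\medskip\noindent\emph{Step 4: choice of parameters.} Fix $K\ge k_0$ with $c_1K^{3/2}\ge2$. Suppose that $n\ge K_\alpha N^{2/3}$, and put
$$L=\log(\e n/N^{2/3}),\qquad k=\left\lceil K\max\{1,N/L\}^{2/3}\right\rceil,\qquad\lambda=1 .$$
Then $k\le2KN^{2/3}$. If $K_\alpha$ is large, we have $n\ge16k$ and $\log(n/k)\ge L-1-\log(2K)\ge L/2$. So \eqref{eq:fano} holds and $h\ge c\overline\psi$. This proves (ii), and (i) in this range.

If $16k_0\le n<K_\alpha N^{2/3}$, take $k=\lfloor n/16\rfloor$ and $\lambda^2=\min\{1,c_1k^{3/2}/N\}$. Then \eqref{eq:fano} holds and $\lambda h\ge cn^{1/4}/\sqrt N\ge c\overline\psi$.

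Finally let $2\le n<16k_0$, so that $\overline\psi\le C/\sqrt N$. Let $X_1,X_2$ be independent centered normal variables with standard deviations $(1+\delta,1)$ or $(1,1+\delta)$, and let the other assets be zero. Let $\cW$ consist of $(2,1,0,\dots,0)/3$ and $(1,2,0,\dots,0)/3$. If the standard deviations of the two positions have ratio $u$, the DQ equals
$$\frac1\alpha\, b^\rho_\xi\left(\frac{1+u}{\sqrt{1+u^2}}\,\rho_\alpha(\xi)\right).$$
This is a smooth function of $u$ with positive derivative at $u=2$. The two portfolios have $u=2(1+\delta)$ and $u=2/(1+\delta)$, and they exchange roles under the two laws. So the wrong choice costs at least $c\delta$ for small $\delta$. The divergence between the two laws of the sample is at most $CN\delta^2$. Take $\delta$ to be a small multiple of $N^{-1/2}$. By Pinsker's inequality the total variation distance is then at most $1/2$, so every rule is wrong with probability at least $1/4$ under one of the laws.
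\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
A gamma law with shape parameter at least $1$ is log-concave. The probability that it exceeds its mean is continuous in the shape, equals $1/\e$ at shape $1$, and tends to $1/2$ as the shape grows. So there are i.i.d.~log-concave $\zeta_1,\dots,\zeta_{n-1}$ with mean $0$, variance $1$ and $\VaR_\alpha(\zeta_i)=0$.

Let $k=\lfloor(n-1)/16\rfloor$, and take $\Theta$ as in \eqref{eq:pack} with $n-1$ in place of $n$. With $\xi$ an independent standard normal variable, let $P_\theta$ be the log-concave law of
$$X_i=\zeta_i\quad(i<n),\qquad X_n=\xi-k^{-1/2}\sum_{i\in\theta}\zeta_i .$$
Let $\bw^\theta$ put weight $1$ on asset $n$ and weight $k^{-1/2}$ on each asset in $\theta$. Normalizing these weights to lie in $\Delta_n$ does not change DQ. Every such portfolio has threshold $\VaR_\alpha(X_n)$, which tends to $\sqrt2z_\alpha$ as $k\to\infty$, where $z_\alpha=\VaR_\alpha(\xi)>0$.

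Under $P_\theta$, the total loss of $\bw^\theta$ is $\xi$. Hence $\alpha D^{\VaR}(\bw^\theta)\to\overline\Phi(\sqrt2z_\alpha)<\alpha$. For $\theta'\ne\theta$, the total loss of $\bw^{\theta'}$ is $\xi$ plus between $k$ and $2k$ independent terms $\pm k^{-1/2}\zeta_i$. By the Berry--Esseen theorem, its distribution function is within $O(k^{-1/2})$ of that of a centered normal law with variance at least $2$. Hence $\alpha D^{\VaR}(\bw^{\theta'})\ge\overline\Phi(z_\alpha)-o(1)=\alpha-o(1)$, uniformly in $\theta'\ne\theta$.

For large $k$, a wrong choice therefore has excess DQ at least $c_\alpha>0$. The divergence between $P_\theta$ and $P_{\theta'}$ is $|\theta\triangle\theta'|/(2k)\le1$, while $\log|\Theta|\ge k\log2$. So Fano's inequality applies when $n\ge K_\alpha N$ with $K_\alpha$ large. This proves (i), and (iii) follows as before.
\end{proof}

\subsection{Proof in Section \ref{sec:6}}

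\begin{proof}[Proof of Proposition \ref{prop:dep}]
For VaR, draw $(\bY^{(k)},T^{(k)})$ from the conditional law given $\bX^{(k)}$, using independent randomization. This does not increase the mixing coefficients. Split the observations into $q$ subsamples according to the time index modulo $q$. By induction on its length, the law of each subsample is within total variation distance $(N/q)\beta_{\rm mix}(q)$ of that of an i.i.d.~sample. With the stated probability, the conclusion of Proposition~\ref{prop:ep} for sample size $N/q$ therefore holds for all $q$ empirical laws. It then holds for their average, which is the empirical law of the whole sample. The rest of the proof of Theorem~\ref{thm:upper} is deterministic and applies unchanged.
\end{proof}

\end{document}
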